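\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetArgSty{textnormal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mc}{\mathtt{MC}}
\newcommand{\classify}{\textsc{Classify}}
\newcommand{\peel}{\textsc{Peel}}
\newcommand{\speel}{\textsc{SpeculativePeel}}

\title{Multi-Platform Autobidding with Optimal Queries and Optimal Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser bids on $m$ platforms, each with $n$ possible bids and diminishing returns, and wants the largest total value that her budget and return-on-spend constraints allow. She learns about a platform only by querying it with a bid. Aggarwal, Gupta, Tan and Zhao found the optimal strategy with $O(m\log(mn)\log n)$ queries and asked for the gap to their $\Omega(m\log n)$ lower bound to be closed. We show that the deterministic query complexity is exactly $m\lceil\log_2(n+1)\rceil$.

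We also determine how many rounds the search takes when each platform answers one query per round. For all $m$ and $n$ the answer is $\Theta(d\log(1+n/d))$, where $d=\min\{m,n,\log(2mn)\}$, even for randomized algorithms. One deterministic algorithm is optimal in both measures up to constant factors. Finally, given a prediction with error $\eta_j$ on platform $j$, we find the optimal strategy with $O(\sum_j\log(2+\eta_j))$ queries. The previous bound was $O(m\log(m\eta)\log\eta)$ for $\eta=\max_j\eta_j$.
\end{abstract}

\section{Introduction}

A campaign that runs on several advertising platforms typically has one budget and one return-on-spend (ROS) target. The right bid on a platform therefore depends on what the other platforms offer. The advertiser cannot see inside the auctions, so she has to find this out by experiment, and each experiment costs both money and time.

Aggarwal, Gupta, Tan and Zhao~\cite{AGTZ} modeled this task as a query problem with $m$ platforms and $n$ bids per platform. Their main theorem finds an optimal strategy with $O(m\log(mn)\log n)$ queries. Their algorithm tests $O(\log(mn))$ thresholds on the marginal cost, and each test runs a binary search on every platform. They gave an $\Omega(m\log n)$ lower bound and left the gap open.

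In this paper we ask whether this nesting of two searches is necessary. The answer depends on the resource. In terms of queries it is not: the problem costs exactly as much as $m$ independent binary searches. In terms of time it is: over a wide range of parameters, every algorithm needs $\Omega(\log(mn)\log n)$ rounds, even if it queries all platforms in every round. We also study how much a possibly wrong prediction of the optimal bids reduces both costs.

\subsection{Our Results}

All logarithms are in base two. Our first algorithm, \peel, finds the optimal strategy with at most
\[
m\lceil\log(n+1)\rceil
\]
queries (Theorem~\ref{thm:peel}). It keeps one binary search open on each platform and observes that the answers already received always decide the next step of at least one of them. No deterministic algorithm saves even one query in the worst case, and randomized algorithms need $m\log(n+1)-2$ queries (Theorem~\ref{thm:qlb}).

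\peel\ may advance only one platform at a time. Our second algorithm, \speel, adds a controlled number of queries that may turn out to be unnecessary. Define
\begin{equation}\label{eq:rho}
\rho(m,n)=d\log\Bigl(1+\frac nd\Bigr),\qquad d=\min\{m,\ n,\ \log(2mn)\}.
\end{equation}
We obtain $O(m\log(n+1))$ queries and $O(\rho(m,n))$ rounds simultaneously (Theorem~\ref{thm:both}). We then prove that every randomized algorithm needs $\Omega(\rho(m,n))$ rounds, whatever its total number of queries (Theorem~\ref{thm:rlb}). For $\log n\le m\le 2^{\sqrt n}$ this is $\Theta(\log(mn)\log n)$. For $m\le\log n$ it is $\Theta(m\log n)$, so in that range querying the platforms in parallel saves only a constant factor.

Our algorithms work with arbitrary search trees, which lets them use predictions. If the prediction errs by $\eta_j$ on platform $j$, then \peel\ makes
\[
\sum_j\bigl(\log(1+\eta_j)+2\log\log(4+\eta_j)+O(1)\bigr)
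\]
queries, and the leading term is optimal. \speel\ stays within a constant factor of this. Its number of rounds is optimal whenever $\max_j\eta_j\ge\log^2m$ (Theorems~\ref{thm:pred} and~\ref{thm:predlb}).

\subsection{Related Work}

\paragraph{Multi-platform autobidding.}
The closest work is~\cite{AGTZ}. We take from it the model and the greedy description of the optimum, which builds on~\cite{APSZ}. We know of no later improvement of its bounds. Deng et al.~\cite{DGJLM} compare per-channel budgets and per-channel return targets as controls for the advertiser. Huang et al.~\cite{HLYW} count the trials needed for an approximately optimal plan when the feedback is noisy and summed over platforms. Their bounds concern a different model and are not comparable with ours.

\paragraph{Selection and parametric search.}
With equal cost increments and no ROS constraint, our problem is selection from $m$ sorted lists. Frederickson and Johnson~\cite{FJ} solve that case in $O(m\log n)$ time. Kaplan et al.~\cite{KKZZ} achieve $O(m+\sum_j\log(1+k_j))$, where $k_j$ elements are selected from list $j$. Weighted selection without access to prefix sums needs linear work~\cite{HNO}.

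The step that drives \peel, discarding at the smallest or the largest of the current midpoints, is the textbook method for selection from two sorted lists and is folklore for several lists. We show that it extends to arbitrary costs and to the non-monotone ROS constraint without any extra query. \speel\ weights its searches as in Cole's refinement~\cite{Cole} of parametric search~\cite{Meg}. Its multiplicative control of parallelism is in the spirit of the scheduler of Agrawal et al.~\cite{AHHL}. Our round lower bound is inspired by pointer chasing~\cite{NW}, but uses no result from that literature.

\paragraph{Algorithms with predictions.}
We use the notions of consistency and robustness from~\cite{LV}, which~\cite{AGTZ} applied to this problem. For a single list, searching near a guess or with a prior is classical~\cite{BY,GM}. Our algorithms carry these one-dimensional guarantees over to $m$ coupled platforms.

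\section{Preliminaries}

There are $m\ge1$ platforms, each with bids $0,1,\dots,n$, where $n\ge1$. Platform $j$ has strictly increasing value and cost functions $v_j$ and $c_j$ with $v_j(0)=c_j(0)=0$. Its marginal cost
\[
\mc_j(\mu)=\frac{c_j(\mu)-c_j(\mu-1)}{v_j(\mu)-v_j(\mu-1)},\qquad 1\le\mu\le n,
\]
is non-decreasing. Values and costs extend to $[0,n]$ by linear interpolation. For a strategy $\mu\in[0,n]^m$ write $V(\mu)=\sum_jv_j(\mu_j)$ and $C(\mu)=\sum_jc_j(\mu_j)$. Given a budget $B>0$ and a target $T>0$, the task is to output an optimal solution of
\[
\max\ V(\mu)\qquad\text{subject to}\qquad C(\mu)\le B,\quad C(\mu)\le T\cdot V(\mu).
\]

The algorithm knows $m,n,B,T$. As in~\cite{AGTZ}, a \emph{query} names a platform $j$ and a bid $\mu\in\{1,\dots,n\}$, and returns $v_j(\mu)$, $c_j(\mu)$ and $\mc_j(\mu)$.\footnote{If marginal costs are not returned, our upper bounds at most double. If fractional bids may be queried, our lower bounds at most halve. In both cases one query is simulated by two queries to adjacent bids.} A \emph{round} is a set of queries, at most one per platform, chosen from the answers of earlier rounds. A randomized algorithm must be correct with probability at least $2/3$ on every instance. We count its queries and rounds in the worst case.

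\paragraph{The learning-augmented framework.}
The algorithm may also receive a prediction $\hat\mu\in[0,n]^m$ of the optimal strategy $\mu^o$ defined in the next section. The errors $\eta_j=|\hat\mu_j-\mu_j^o|$ and $\eta=\max_j\eta_j$ are unknown to it, and it must be correct for every prediction. Its \emph{consistency} is its query complexity when $\lfloor\hat\mu\rfloor=\lfloor\mu^o\rfloor$. Its \emph{robustness} is its query complexity over all predictions.

\section{Characterization of the Optimal Bidding Strategy}

We restate the greedy characterization of~\cite{AGTZ} in a form that allows ties. An \emph{item} is a pair $e=(j,\mu)$ with $1\le\mu\le n$. It represents raising the bid on platform $j$ from $\mu-1$ to $\mu$, and its \emph{price} is $\mc(e)=\mc_j(\mu)$. Let $\prec$ order the items by price, then by platform, then by bid. Within a platform this is the order of the bids.

Let $x(e)$ be the strategy that buys exactly the items $f\preceq e$. Call $e$ \emph{accepted} if $x(e)$ is feasible, and \emph{rejected} otherwise. Let $\mu_j^*$ be the number of accepted items on platform $j$.

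\begin{lemma}\label{lem:opt}
\begin{enumerate}
\item[(a)] Every accepted item precedes every rejected item.
\item[(b)] The following strategy $\mu^o$ is optimal: buy all accepted items and the largest feasible fraction of the first rejected item, if there is one. In particular, $\lfloor\mu^o\rfloor=\mu^*$.
\item[(c)] At each price, every optimal strategy buys the same amount of value as $\mu^o$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma(v)$ be the cost of buying total value $v$ in the order $\prec$, with the last item bought fractionally. This purchase is a strategy. Any strategy of value $v$ costs at least $\Gamma(v)$, with equality only if it exhausts each price before paying a higher one. The function $\Gamma$ is continuous and convex, and $\Gamma(0)=0$. Hence $\{v:\Gamma(v)\le\min(B,Tv)\}$ is an interval $[0,v^*]$, which gives (a) and (b).

If all items are accepted, (c) is immediate. Otherwise $\Gamma(v^*)=\min(B,Tv^*)$. Every optimal strategy then costs exactly $\Gamma(v^*)$, and (c) follows.
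\end{proof}

\section{The Peeling Algorithms}

A \emph{search tree} for platform $j$ is a binary tree whose nodes are integer intervals. The root is $[0,n]$ and has depth $0$, and the leaves are the singletons. An internal node $[\ell,r]$ has a \emph{pivot} $(j,p)$ with $\ell<p\le r$, a left child $[\ell,p-1]$ and a right child $[p,r]$. Each item is the pivot of exactly one node. To query a node means to query its pivot.

The \emph{boundaries} of a node $w=[\ell,r]$ are $L(w)=(j,\ell)$ and $U(w)=(j,r+1)$. We read $(j,0)$ as an accepted item $-\infty$ and $(j,n+1)$ as a rejected item $+\infty$. Every other boundary is the pivot of a proper ancestor. A node is \emph{useful} if it contains $\mu_j^*$. Equivalently, $L(w)$ is accepted and $U(w)$ is rejected.

Fix any search tree for each platform. Let $h_j$ be the depth of the leaf $\mu_j^*$, and put
\[
H=\sum_jh_j,\qquad h=\max_jh_j.
\]
There are exactly $H$ useful internal nodes, and $m\le H\le mh$. The algorithms know neither $H$ nor $h$.

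\subsection{Minimizing the number of queries}

Each platform has a \emph{current node}, initially its root. The platform is \emph{active} while this node is internal, and the pivot of the node is then a \emph{current pivot}. The algorithm labels current pivots as accepted or rejected. Let $a$ be the $\prec$-largest item labeled accepted and $b$ the $\prec$-smallest item labeled rejected, initially $-\infty$ and $+\infty$. Every current node $w$ will satisfy
\begin{equation}\label{eq:bound}
L(w)\preceq a\qquad\text{and}\qquad b\preceq U(w),
\end{equation}
because its finite boundaries were labeled on the way down. The subroutine \classify\ makes progress without any new query.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a state with an active platform in which all current pivots have been queried}
\eIf{some current pivot precedes $a$ or follows $b$}{
label all current pivots before $a$ accepted, and all current pivots after $b$ rejected\;
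}{
$y_j\gets$ the bid of the current pivot if $j$ is active, and the bid of the current leaf otherwise\;
$e^-,e^+\gets$ the first and the last current pivot\;
\eIf{$C(y)>B$, or both $\mc(e^-)>T$ and $C(y)>T\cdot V(y)$}{label $e^+$ rejected\;}{label $e^-$ accepted\;}
}
for each new label, move that platform to the right child if accepted and to the left child if rejected, and update $a,b$\;
\caption{Subroutine \classify}
\end{algorithm}

\begin{lemma}\label{lem:classify}
Every call to \classify\ labels at least one pivot, and all labels are correct. Every pivot that is current at the start of a call and is left unlabeled lies strictly between the new $a$ and $b$.
\end{lemma}

\begin{proof}
The first and last claims are immediate from the two branches. For correctness, assume inductively that all earlier labels are correct, so that all current nodes are useful. The first branch is correct by Lemma~\ref{lem:opt}(a).

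In the second branch $a\prec e^-\preceq e^+\prec b$. For an inactive platform $j$, \eqref{eq:bound} gives $x_j(e^-)=y_j=x_j(e^+)$. For an active platform we have $e^-\preceq(j,y_j)\preceq e^+$. Hence, coordinatewise,
\[
x(e^-)\le y\le x(e^+),
\]
and so $C(x(e^-))\le C(y)\le C(x(e^+))$. Put $G=C-TV$. If $\mc(e^-)>T$, then every item outside $x(e^-)$ has price above $T$, and therefore
\begin{equation}\label{eq:G}
G(x(e^-))\le G(y)\le G(x(e^+)).
\end{equation}
Thus, when the subroutine rejects $e^+$, the strategy $x(e^+)$ violates one of the two constraints.

When the subroutine accepts $e^-$, we have $C(x(e^-))\le C(y)\le B$. If $\mc(e^-)\le T$, all items in $x(e^-)$ have price at most $T$, so $G(x(e^-))\le0$. Otherwise $G(y)\le0$, and \eqref{eq:G} gives the same conclusion. So $x(e^-)$ is feasible.
\end{proof}

The algorithm \peel\ repeats two steps while some platform is active: query all current pivots not yet queried, then call \classify.

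\begin{theorem}\label{thm:peel}
For any search trees, \peel\ finds $\mu^o$ with exactly $H$ queries. With balanced trees it makes at most $m\lceil\log(n+1)\rceil$ queries.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:classify}, platform $j$ descends to the leaf $\mu_j^*$, and the nodes queried are exactly the useful internal nodes. The finite boundaries of that leaf have been queried. So the algorithm knows the values, costs and prices at $\mu_j^*$ and $\mu_j^*+1$ whenever these bids lie in $\{1,\dots,n\}$. By Lemma~\ref{lem:opt}(b), these data determine $\mu^o$. A balanced tree with $n+1$ leaves has height $\lceil\log(n+1)\rceil$.
\end{proof}

\subsection{Minimizing the number of rounds at the same time}

To save rounds, we query nodes before \classify\ asks for them. Let $e$ be a queried item. The \emph{$e$-path} of platform $j$ consists of the nodes $w$ with $L(w)\preceq e\prec U(w)$. It leads from the root to the leaf $x_j(e)$. The \emph{candidate} of an active platform is the first unqueried internal node on its $e$-path, if there is one. The algorithm can identify each candidate and compare boundaries, since all proper ancestors of a candidate have been queried.

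Querying every candidate in every round could waste many queries. However, the useful candidates always come first in one of two known orders, so we query $q$ candidates from the front of each order. The algorithm works in \emph{epochs}, and a parameter $\Phi$ raises $q$ during an epoch and lowers it afterwards. A current pivot is \emph{missing} if it has not been queried.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\Phi\gets m$\;
\While{some platform is active (each iteration is an epoch)}{
query all missing pivots in one round, if there are any\;
give each current pivot weight $2^{-k}$, where $k$ is the depth of its node\;
$e\gets$ a weighted median of the current pivots under $\prec$\;
$g\gets$ the least of $1,2,4,\dots$ that exceeds the depth of every current node\;
\classify\;
\While{$e$ is unlabeled and every current node has depth less than $g$}{
\If{some pivot is missing}{
$q\gets\lfloor\Phi/g\rfloor$\;
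in one \emph{speculative round}, query all missing pivots, the $q$ candidates with largest $U$, and the $q$ candidates with smallest $L$ (all candidates if there are fewer than $q$)\;
$\Phi\gets\Phi+q+1$\;
}
\classify\;
}
$\Phi\gets\Phi/6$\;
}
\Return{$\mu^o$, computed as in Theorem~\ref{thm:peel}}
\caption{\speel}
\end{algorithm}

The calls to \classify\ are the same as in \peel, so the algorithm terminates with the correct output. No query is repeated. Call a speculative round \emph{exhaustive} if it queries all useful candidates.

\begin{lemma}\label{lem:spec}
\begin{enumerate}
\item[(a)] In a speculative round, the node of every missing pivot is a useful candidate. In particular, each platform receives at most one query.
\item[(b)] A speculative round that is not exhaustive queries at least $q$ useful nodes.
\item[(c)] Let $w$ be the node of a missing pivot in the last speculative round of an epoch. The number of exhaustive rounds in that epoch is at most the number of nodes on the path from the root to $w$ that were unqueried when the epoch began. In particular, it is at most $g$.
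\end{enumerate}
\end{lemma}

\begin{proof}
(a) The preceding call to \classify\ left $e$ unlabeled, so $a\prec e\prec b$. By \eqref{eq:bound}, every current node lies on the $e$-path. It is useful, and all its proper ancestors have been queried.

(b) Suppose $e$ is accepted. Then $L(w)$ is accepted for every candidate $w$, so $w$ is useful exactly when $U(w)$ is rejected. The useful candidates therefore come first in decreasing order of $U$. Symmetrically, if $e$ is rejected, they come first in increasing order of $L$. In either case, if a useful candidate is left out, the first $q$ candidates in that order are all useful.

(c) In each speculative round of the epoch, the platform of $w$ is active and $w$ is an unqueried node on its $e$-path. Its candidate is thus $w$ or an ancestor of $w$, and is useful. So each exhaustive round queries a new node on the path to $w$. The depth of $w$ is less than $g$, so this path has at most $g$ nodes.
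\end{proof}

\begin{lemma}\label{lem:epochs}
After $E$ epochs, at most $m\,2^h(3/4)^{E-\log(2h)}$ platforms are active. In particular, there are $O(h+\log m)$ epochs.
\end{lemma}

\begin{proof}
If an epoch ends with $e$ unlabeled, then $g$ at least doubles in the next epoch. Since $g$ never decreases and $1\le g\le2h$, this happens at most $\log(2h)$ times.

Suppose an epoch labels $e$ accepted. Then $e\preceq a$ at its end. By Lemma~\ref{lem:classify}, every pivot $f\preceq e$ that was current at its start has been labeled. These pivots carried at least half of the total weight, and each of their platforms has lost at least half of its weight. The case of a rejected $e$ is symmetric. So such an epoch multiplies the total weight by at most $3/4$. The total weight starts at $m$ and never increases, and an active platform has weight at least $2^{-h}$.
\end{proof}

\begin{theorem}\label{thm:spec}
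For any search trees, \speel\ finds $\mu^o$ with at most $37H$ queries in $O(h\cdot\min\{m,\,h+\log m\})$ rounds. Its first $E$ epochs take $O(h(E+\log(2h)))$ rounds.
\end{theorem}

\begin{proof}
We first bound the queries. Consider a speculative round that queries $u$ useful nodes. By Lemma~\ref{lem:spec}(a), $u\ge1$. If the round is not exhaustive, then $u\ge q$ as well, so $\Phi$ grows by $q+1\le2u$. If it is exhaustive, the new value of $\Phi$ is at most
\[
(1+1/g)\Phi+1\le(1+1/g)(\Phi+2u).
\]
Let $\Phi_i$ be the value of $\Phi$ at the start of epoch $i$, and let $\Phi_i'$ be its value just before the division by $6$. Let $Q_i$ be the number of useful nodes queried in that epoch. By Lemma~\ref{lem:spec}(c),
\[
\Phi_i'\le(1+1/g)^g(\Phi_i+2Q_i)\le3(\Phi_i+2Q_i),
\qquad\text{so}\qquad
\Phi_{i+1}\le\tfrac12\Phi_i+Q_i.
\]
Since $\Phi_1=m\le H$ and $\sum_iQ_i=H$, summing gives $\sum_i\Phi_i\le4H$, and then
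\begin{equation}\label{eq:phi}
\sum_i\Phi_i'\le18H.
\end{equation}
Nodes that are not useful are queried only in speculative rounds. Such a round queries at most $2q$ of them and raises $\Phi$ by more than $q$. Their total number is therefore at most $2\sum_i\Phi_i'\le36H$. Adding the $H$ useful nodes gives $37H$.

We now bound the rounds. Each speculative round multiplies $\Phi$ by at least $1+1/g\ge2^{1/g}\ge2^{1/(2h)}$. If the first $E$ epochs contain $R$ speculative rounds, then \eqref{eq:phi} gives
\[
m\cdot2^{R/(2h)}\cdot6^{-E}\le18H\le18mh.
\]
Hence $R\le2h(E\log6+\log(18h))$. Each epoch has at most one other round, which proves the last claim. By Lemma~\ref{lem:epochs}, the total number of rounds is $O(h(h+\log m))$. It is also at most $H\le mh$, because every round queries a useful node.
\end{proof}

When $m$ is very large compared with $n$, a change to the final phase saves further rounds.

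\begin{theorem}\label{thm:both}
For all $m,n\ge1$, a deterministic algorithm finds $\mu^o$ with $O(m\log(n+1))$ queries in $O(\rho(m,n))$ rounds.
\end{theorem}

\begin{proof}
Use balanced trees, of height $h_0=\lceil\log(n+1)\rceil$, and let $d$ be as in \eqref{eq:rho}. If $m\le n$, then $d=\min\{m,\log(2mn)\}\le1+2\log n$. Thus $\rho(m,n)=\Theta(dh_0)$, and Theorem~\ref{thm:spec} suffices.

Suppose $m>n$. Then $d=\min\{n,\log(2mn)\}\ge\log(n+1)$. The function $s\mapsto s\log(1+n/s)$ is increasing, so $\rho(m,n)=\Omega(h_0^2)$. Run \speel\ until an epoch ends with at most $m/n$ active platforms. By Lemma~\ref{lem:epochs} this takes $O(h_0)$ epochs. By Theorem~\ref{thm:spec} it costs $O(mh_0)$ queries and $O(h_0^2)$ rounds. From now on we query only these platforms and never repeat a query, so we make at most $m$ further queries.

If $d=n$, read these platforms completely in $n=\rho(m,n)$ rounds and finish with \classify. Otherwise $d=\log(2mn)$. Put $k=\lceil\log d\rceil$, and query all their internal nodes of depth less than $k$, in fewer than $2d$ rounds. Then resume \speel, now querying \emph{all} candidates in every speculative round.

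All speculative rounds are now exhaustive. By Lemma~\ref{lem:spec}(c), an epoch has at most
\[
\max\{0,h_0-k\}\le1+\log(1+n/d)
\]
of them. By Lemma~\ref{lem:epochs} there are $O(d)$ epochs. (The proofs of these two statements do not depend on $q$ or on which nodes were queried in advance.) Since $\log(1+n/d)\ge1$, the total is $O(\rho(m,n))$ rounds.
\end{proof}

\section{Lower Bounds on Query and Round Complexity}

\subsection{Queries}

A query returns three real numbers, so it could reveal much more than the outcome of a comparison. We construct instances on which it reveals only one bit.

\begin{theorem}\label{thm:qlb}
Every deterministic algorithm needs $m\lceil\log(n+1)\rceil$ queries. Every randomized algorithm needs $\max\{1,\,m\log(n+1)-2\}$ queries.
\end{theorem}

\begin{proof}
Let $B=2mn$ and $T=2$. For $t\in\{0,\dots,n\}^m$, define an instance $I_t$ by
\[
(v_j(\mu),c_j(\mu))=
\begin{cases}
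(\mu,\ \mu)& j<m,\ \mu\le t_j,\\
(\mu+1,\ \mu+1+2^{\mu+1})& j<m,\ \mu>t_j,\\
(\mu,\ 2\mu)& j=m,\ \mu\le t_m,\\
(\mu+B,\ 2\mu+2B)& j=m,\ \mu>t_m.
\end{cases}
\]
All prices on platform $m$ equal $2$. For $j<m$, the price of $(j,\mu)$ is $1$ if $\mu\le t_j$ and $1+2^\mu$ if $\mu>t_j$. This includes the bid $\mu=t_j+1$, where the price is $(2+2^{\mu+1})/2$. So $I_t$ is a valid instance, and the answer to a query $(j,\mu)$ depends on $t$ only through whether $\mu\le t_j$.

The strategy $t$ buys an initial segment of the items. It is feasible, since it costs at most $(m+1)n\le B$ and pays prices at most $2$. If $t_m<n$, the next item costs more than $B$. Lemma~\ref{lem:opt} then shows that the optimum is unique and that its floor is $t$. If $t_m=n$, the same lemma shows that every optimum bids $n$ on platform $m$.

Against a deterministic algorithm, an adversary keeps an interval of possible values of each $t_j$. A query splits one interval in two. The adversary keeps the larger part, and the lower part in case of a tie. No interval ever becomes $\{n\}$. If platform $j$ receives fewer than $\lceil\log(n+1)\rceil$ queries, two values of $t_j$ remain. Choose two consistent vectors $t$ that differ only in coordinate $j$, with $t_m<n$ if $j<m$. Their instances have no common optimum, so the algorithm fails on one of them.

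A randomized algorithm with $Q$ queries is a distribution over binary decision trees with at most $2^Q$ leaves. Each leaf is correct for at most one of the $n(n+1)^{m-1}\ge(n+1)^m/2$ instances with $t_m<n$. Hence $2^Q\ge(n+1)^m/3$. Also $Q\ge1$, since an instance with $t_m=0$ and one with $t_m=n$ have no common optimum.
\end{proof}

\subsection{Rounds}

\begin{theorem}\label{thm:rlb}
For all $m,n\ge1$, every randomized algorithm needs $\Omega(\rho(m,n))$ rounds.
\end{theorem}

We place a search problem at each vertex of a binary tree. The optimum depends on the solutions along one hidden root-to-leaf path. The budget encodes this path, but each vertex holds a random number that masks the rest of the path until its search problem is solved. As a result, only a constant number of queries per round are expected to help.

\paragraph{The construction.}
Fix integers $D\ge1$ and $N\ge13$ and a power of two $K$ such that
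\begin{equation}\label{eq:params}
D\le K,\qquad KN\le n,\qquad D+2^D/K\le m.
\end{equation}
Let $\varepsilon=2^{-D-2}/(12D)$. Take a complete binary tree with levels $0,\dots,D-1$, and give each vertex $u$ an interval $[\alpha_u,\beta_u]$ of positive length. The root gets $[1,2]$. The children of $u$ get disjoint intervals inside the open interval $(\alpha_u,(\alpha_u+\beta_u)/2)$, the left child taking the lower one. On each level, the intervals are then disjoint and increase from left to right.

Each vertex $u$ has a hidden index $t_u\in\{1,\dots,N-1\}$ and a hidden number $\xi_u\in[0,1)$. Its \emph{gadget} consists of $N$ items. For $0\le s\le N$, the first $s$ items together have value and cost
\[
v(s)=\begin{cases}s/N&s<t_u,\\ 1+\xi_u/\alpha_u&s=t_u,\\ 3+s/N&s>t_u,\end{cases}
\qquad
c(s)=\alpha_u\min\{v(s),2\}+\beta_u\max\{v(s)-2,0\},
\]
both multiplied by $\varepsilon^i$ if $u$ is on level $i$. Before this scaling, the gadget has the following properties.
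\begin{enumerate}
\item[(G1)] The first $t_u$ items have price $\alpha_u$ and total cost $\alpha_u+\xi_u$. Item $t_u+1$ covers at most one unit of value at slope $\alpha_u$ and more than one unit at slope $\beta_u$, so its price lies in $[(\alpha_u+\beta_u)/2,\beta_u]$. All later items have price $\beta_u$.
\item[(G2)] The total value is $4$ and the total cost is $2\alpha_u+2\beta_u\le8$, whatever the hidden data.
\end{enumerate}

Split each level $i$ into consecutive groups of $\min\{2^i,K\}$ vertices. Give each group its own platform, and concatenate its gadgets there from left to right. This uses at most $\sum_{i<D}\lceil2^i/K\rceil\le D+2^D/K\le m$ platforms, with at most $KN\le n$ items on each. Pad all $m$ platforms to $n$ items with items of value $1$ and cost $3$. Prices are non-decreasing on every platform, so the instance is valid.

A query to position $s$ of the gadget of $u$ \emph{opens} $u$ if $s\in\{t_u,t_u+1\}$. By (G1) and (G2), the answer to a query in this gadget does not depend on the hidden data of other gadgets. If the query does not open $u$, its answer depends only on whether $s<t_u$ or $s>t_u+1$. Answers in the padding are fixed.

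Choose all $t_u$, all $\xi_u$ and a leaf $z$ independently and uniformly. Let $z_0,\dots,z_{D-1}=z$ be the path to $z$. Let $\sigma(u)$ be $\alpha_u$ plus the sum of $2\alpha_{u'}+2\beta_{u'}$ over the vertices $u'$ to the left of $u$ on its level. Note that $\sigma(u)+1\le2^{D+2}$. Set $T=2$, and define the budget by
\begin{equation}\label{eq:budget}
y_{D-1}=\xi_{z_{D-1}},\qquad
y_i=\bigl(\xi_{z_i}+\varepsilon(\sigma(z_{i+1})+y_{i+1})\bigr)\bmod1,\qquad
B=\sigma(z_0)+y_0.
\end{equation}
Finally, let $\bar x$ be the strategy that, on each level $i$, buys all gadgets to the left of $z_i$ and the first $t_{z_i}$ items of $z_i$, and buys nothing else.

\begin{lemma}\label{lem:planted}
With probability at least $11/12$, the strategy $\bar x$ is the unique optimum.
\end{lemma}

\begin{proof}
Fix $\lambda\in(\alpha_z,(\alpha_z+\beta_z)/2)$. By the nesting of the intervals and (G1), all items in $\bar x$ have price below $\lambda<2$, and all other items have price above $\lambda$. Moreover,
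\[
C(\bar x)=\sum_{i<D}\varepsilon^i(\sigma(z_i)+\xi_{z_i}).
\]
The reduction modulo $1$ in \eqref{eq:budget} can change its argument only if $\xi_{z_i}\ge1-\varepsilon2^{D+2}=1-1/(12D)$. With probability at least $11/12$ this happens on no level. Unrolling \eqref{eq:budget} then gives $B=C(\bar x)$, and Lemma~\ref{lem:opt} applies.
\end{proof}

Fix a deterministic algorithm. A query is \emph{charged to level $i$} if it lies in the gadget of $z_i$ and no earlier round opened $z_i$.

\begin{lemma}\label{lem:few}
The expected number of charged queries in any given round is at most $3$.
\end{lemma}

\begin{proof}
Let $F_i$ be the event that the round takes place and that $z_i$ is the first vertex of the path not opened before it. These events are disjoint, and outside their union nothing is charged. Define
\[
W_i=\bigl(z_i,\ y_i,\ (t_u)_u,\ (\xi_u)_{u\ne z_i}\bigr).
\]
Condition on $z$, on all $t_u$, and on all $\xi_u$ with $u\ne z_i$. Then $y_i$ is a fixed shift of $\xi_{z_i}$ modulo $1$, so it is uniform on $[0,1)$. The law of $W_i$ given $z$ therefore depends only on $z_i$. It follows that, given $W_i$, the leaf $z$ is uniform among the leaves below $z_i$.

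By \eqref{eq:budget}, $W_i$ determines $B$. It also determines which queries open which vertices, and the answer to every query that does not open $z_i$. So $W_i$ determines whether $F_i$ occurs and, if it does, which queries the round contains.

Fix a value of $W_i$ for which $F_i$ occurs. No level less than $i$ is charged. For $s\ge0$, the $2^s$ descendants of $z_i$ on level $i+s$ lie on $\lceil2^s/K\rceil$ platforms, because $K$ is a power of two. The round thus queries at most that many of their gadgets. The vertex $z_{i+s}$ is uniform among these descendants. Hence the expected number of charged queries is at most
\[
\sum_{s=0}^{D-1}\frac{\lceil2^s/K\rceil}{2^s}\le\sum_{s=0}^{D-1}\Bigl(2^{-s}+\frac1K\Bigr)\le3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:many}
Let $k=\lfloor\log_4((N-1)/12)\rfloor$. For each level $i$, the probability that the algorithm outputs $\bar x$ with at most $k$ queries charged to level $i$ is at most $1/12$.
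\end{lemma}

\begin{proof}
Condition on $z$ and on all hidden data except $t_{z_i}$. This fixes $B$ and all answers outside the gadget of $z_i$. Follow the algorithm until it opens $z_i$ or halts. Each round contains at most one query to this gadget. A query at position $s$ has at most four outcomes: $s<t_{z_i}$, $s=t_{z_i}$, $s=t_{z_i}+1$ and $s>t_{z_i}+1$.

The runs with at most $k$ queries charged to level $i$ therefore end in at most $4^k$ leaves of a decision tree. A leaf that opens $z_i$ is consistent with one value of $t_{z_i}$. At any other leaf the output is fixed, so it equals $\bar x$ for at most one value of $t_{z_i}$. The probability is thus at most $4^k/(N-1)\le1/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rlb}]
If $m<4$ or $n<196$, then $\rho(m,n)=O(\log(n+1))$. A round has at most $m$ queries, so Theorem~\ref{thm:qlb} suffices. Otherwise let $N=\lceil13\sqrt{n/d}\,\rceil\le14\sqrt{n/d}$, so that $n/N\ge\sqrt{nd}/14\ge1$. Let $K$ be the largest power of two not exceeding $n/N$, and set
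\[
D=\min\{\lfloor m/2\rfloor,\ K,\ \lfloor\log(mK/2)\rfloor\}\ge1.
\]
These parameters satisfy \eqref{eq:params}. Since $K\ge\sqrt{nd}/28\ge\max\{d,\sqrt n\}/28$, the three terms in the minimum are $\Omega(m)$, $\Omega(d)$ and $\Omega(\log(2mn))$, respectively. Hence $D=\Omega(d)$. Also, $k+1=\Omega(\log N)=\Omega(\log(1+n/d))$.

Take a randomized algorithm with $R$ rounds, and fix its coins so that it succeeds with probability at least $2/3$ on our random instance. By Lemma~\ref{lem:planted}, it outputs $\bar x$ with probability at least $7/12$. By Lemma~\ref{lem:many}, each level is charged at least $k+1$ queries with probability at least $1/2$. Lemma~\ref{lem:few} now gives $3R\ge D(k+1)/2$, so $R=\Omega(\rho(m,n))$.
\end{proof}

\begin{corollary}
If at most $p$ platforms may be queried per round, where $1\le p\le m$, then the deterministic and randomized round complexities are both $\Theta\bigl(\frac mp\log(n+1)+\rho(m,n)\bigr)$.
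\end{corollary}

\begin{proof}
For the upper bound, split each round of Theorem~\ref{thm:both} into batches of at most $p$ queries. Theorems~\ref{thm:qlb} and~\ref{thm:rlb} give the two terms of the lower bound.
\end{proof}

\section{Learning-Augmented Algorithms}

To use a prediction, we only change the search trees. We rely on the following theorem of Gilbert and Moore~\cite{GM}. For every positive probability distribution $P$ on $\{0,\dots,n\}$, there is a search tree in which each leaf $t$ has depth at most $\lceil\log(1/P(t))\rceil+1$.

\begin{theorem}\label{thm:pred}
Given $\hat\mu$, one can choose search trees for which \peel\ makes at most
\[
\sum_j\min\bigl\{\log(n+1)+5,\ \ \log(1+\eta_j)+2\log\log(4+\eta_j)+O(1)\bigr\}
\]
queries, and at most $2m$ queries if $\lfloor\hat\mu\rfloor=\mu^*$. With the same trees, \speel\ makes $O(\sum_j\log(2+\eta_j))$ queries in
\begin{equation}\label{eq:predrounds}
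O\bigl(\log(2+\eta)\cdot\min\{m,\ \log(m(2+\eta))\}\bigr)
\end{equation}
rounds.
\end{theorem}

\begin{proof}
Fix $j$ and let $p=\lfloor\hat\mu_j\rfloor$. Give a bid at distance $s$ from $p$ the weight $1/((1+s)\log^2(2+s))$. These weights sum to $O(1)$. Normalize them, and let $P$ be the average of the result and the uniform distribution.

At the top of the tree place the pivots $p$ and $p+1$, omitting any that lies outside $\{1,\dots,n\}$. This isolates the leaf $p$ at depth at most $2$. For the bids on either side of $p$, use the Gilbert--Moore tree of $P$ with all other leaves deleted and unary nodes contracted. Each leaf $t$ then has depth at most $\log(1/P(t))+4$.

We have $P(\mu_j^*)\ge1/(2(n+1))$ and $|\mu_j^*-p|\le\eta_j+1$. These facts bound $h_j$ by the two terms of the minimum. Theorems~\ref{thm:peel} and~\ref{thm:spec} complete the proof.
\end{proof}

\begin{corollary}
With these trees, \peel\ is $2m$-consistent and $(m\log(n+1)+5m)$-robust.
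\end{corollary}

This keeps the consistency stated in~\cite{AGTZ}, and the robustness is within $5m$ queries of the optimum without predictions. We end with lower bounds in terms of the error.

\begin{theorem}\label{thm:predlb}
Let $k,k_1,\dots,k_m\in\{1,\dots,n\}$. Every randomized algorithm makes at least $\sum_j\log(1+k_j)-2$ queries on some input with $\eta_j\le k_j$ for all $j$. It also uses $\Omega(\rho(m,k))$ rounds on some input with $\eta\le k$.
\end{theorem}

\begin{proof}
Let $\hat\mu=0$. For queries, take the instances $I_t$ with $t_j\le k_j$ for $j<m$ and $t_m<k_m$. They satisfy $\eta_j\le k_j$, and there are at least $\frac12\prod_j(1+k_j)$ of them. The counting argument of Theorem~\ref{thm:qlb} gives the first claim.

For rounds, suppose first that $m<4$ or $k<196$. Then $\rho(m,k)=O(\log(1+k))$. The bound follows from the first claim with all $k_j=k$, together with the need for at least one query. Otherwise, use the construction of Theorem~\ref{thm:rlb} with $k$ in place of $n$, and extend its padding to $n$ items. The budget is less than $2$ and the root gadget costs $6$, so the optimum buys no padding and $\eta\le k$. Answers in the padding are fixed, so the proof is unchanged.
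\end{proof}

If $k\ge\log^2m$, then $\log(2mk)=O(\sqrt k)$, and so $\rho(m,k)=\Theta(\log(2+k)\min\{m,\log(m(2+k))\})$. The round bound \eqref{eq:predrounds} is therefore optimal in this range.

\section{Conclusion}

Finding the optimal multi-platform bidding strategy takes exactly $m\lceil\log(n+1)\rceil$ deterministic queries in the worst case, which closes the gap left in~\cite{AGTZ}. It takes $\Theta(\rho(m,n))$ rounds, and one algorithm attains both bounds up to constant factors. With predictions, each platform is charged only for its own error.

Two questions remain open. We do not know whether $(1+o(1))\,m\log n$ queries suffice when the number of rounds is $O(\rho(m,n))$. With predictions, our upper and lower bounds on rounds need not match when $\eta<\log^2m$.

\end{document}
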